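\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\calr}{\mathcal{R}}
\newcommand{\cost}{{\rm cost}}
\newcommand{\OPT}{{\rm OPT}}

\begin{document}
\title{Near-Optimal Straggler-Resilient Clustering with $k$ Points per Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gandikota, Mazumdar and Rawat showed that a redundant data assignment gives a $3(1+\delta)$-approximation for distributed $k$-median in the presence of stragglers, with each machine sending $k$ weighted points. Here $\delta$ measures the quality of the assignment. We replace the factor $3$ by $1+\eps$, still with one round and $k$ weighted points per machine. The result holds with probability $0.99$, for every $k$ and in every dimension. It requires that the data be assigned in random order and that each machine store at most a ${\rm poly}(\eps)/\log n$ fraction of the $n$ points. A repetition assignment then gives the factor $1+\eps$ against any $t$ stragglers with $t+1$ copies of each point. The machines do not solve any clustering problem: they compress their data by a sequence of fair bets between pairs of points.
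\end{abstract}

\section{Introduction}

In $k$-median clustering one looks for $k$ centers that minimize the sum of the distances from the data points to their nearest centers. When the data is spread over $s$ compute nodes, a standard method has every node cluster its own points and send $k$ weighted centers to a coordinator, which clusters them again \cite{GMMO}. This takes one round of short messages, but it loses a constant factor in the cost.

Some nodes, called stragglers, may fail to answer in time. Gandikota, Mazumdar and Rawat \cite{GMR} protect the method against them by storing each point on several nodes, as in gradient coding \cite{TLDK}. Suppose that the responding nodes can be weighted so that every point is counted between $1$ and $1+\delta$ times. They prove that the output is then a $3(1+\delta)$-approximation \cite[Theorem 3]{GMR}, and they construct a suitable assignment at random. Bulusu et al.\ \cite{BGMRV} extend the approach to Byzantine nodes, again with constant factors.

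Factors close to $1$ have so far required longer messages. Each node can send a coreset of its data \cite{GMR}. For Euclidean $k$-median, coresets with $\widetilde O(\min\{k^{4/3}\eps^{-2},k\eps^{-3}\})$ points exist, and $\Omega(k\eps^{-2})$ points are necessary \cite{CLSS,CLSSS,HLW}. Without stragglers, Balcan, Ehrlich and Liang \cite{BEL} divide the sampling of a single coreset among the nodes. Their protocol first exchanges the local costs, and the samples are sent in addition to the $k$ local centers. Cohen-Addad et al.\ \cite{CWWZ} reduce the total communication further by using more interaction. The tradeoff between message size and approximation factor under stragglers was left open in \cite{GMR}.

We show that when the assignment is random and the data is spread over enough nodes, $k$ weighted points per node already give the factor $(1+\delta)(1+\eps)$ (Theorem~\ref{thm:main} in Section~\ref{sec:kmed}). The number of nodes needed does not depend on $k$ or on the dimension. Section~\ref{sec:ext} treats general metrics and weakens the dependence on $n$ to $\log\log n$. Section~\ref{sec:construction} applies the theorem to the random assignment of \cite{GMR} and to an assignment with $\delta=0$. Section~\ref{sec:example} shows that randomness alone does not explain the improvement: under the same hypotheses, the algorithm of \cite{GMR} can lose a factor $2-o(1)$.

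Our local procedure is a relative of pivotal sampling and dependent rounding \cite{DT,Sri}, and especially of the local pivotal method \cite{GLS}, in which nearby points compete for inclusion in a sample. Those methods start from prescribed inclusion probabilities, while ours has none. Random partitions are known to improve composable summaries for submodular maximization and matching \cite{MZ,AK}. For $k=1$ our procedure returns a uniformly random local point, and uniform sampling is known to work in that case (see \cite{CKP}). Our analysis uses the cost of deleting optimal centers, an idea from the study of stable instances \cite{ORSS,ABS}.

\section{Background}

\subsection{Distributed clustering}
The dataset $P$ consists of $n\ge2$ points of $\R^d$. Several points may have the same location, and we treat them as distinct. We write $d(x,y)$ for Euclidean distance and $d(x,C)=\min_{c\in C}d(x,c)$. For a nonempty set $C$ of centers and a set $Y$ with nonnegative weights $w$, let
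\[
\cost(P,C)=\sum_{x\in P}d(x,C),\qquad \cost(Y,C,w)=\sum_{y\in Y}w(y)\,d(y,C).
\]
Let $\OPT_j$ be the minimum of $\cost(P,C)$ over $|C|\le j$. We put $\OPT=\OPT_k$ and fix a set $C^*$ that attains it. All constants hidden by $O(\cdot)$ are absolute.

\subsection{Coresets and clustering}
A weighted set $(Y,w)$ is an \emph{$\eps$-coreset} for $P$ if $\cost(Y,C,w)\in(1\pm\eps)\cost(P,C)$ whenever $|C|\le k$. For finding good centers, it is enough that this hold after adding to $\cost(Y,C,w)$ a number $\Delta$ that does not depend on $C$ \cite{FSS}. Following \cite{GMR}, we call such a set a \emph{relaxed} coreset. In this paper $\Delta$ may have either sign, and the coordinator does not need to know it.

\subsection{Straggler-resilient distributed clustering}
There are $s\le n$ nodes, and node $i$ stores $P_i\subseteq P$. Each node computes one message from its own data. The coordinator receives the messages of a set $\calr\subseteq[s]$ of non-stragglers and outputs $k$ centers. We ask how close to $\OPT$ their cost can be when each message consists of at most $k$ weighted points. The dataset is arbitrary, and it is fixed before any random choice is made.

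\section{Main Results}\label{sec:main}

We first describe the assignment, then the algorithm and its guarantee, and finally concrete assignment matrices. The longer proofs are in the appendix.

\subsection{Straggler-resilient data assignment}
An assignment matrix $A\in\{0,1\}^{s\times n}$ has $A_{ij}=1$ when node $i$ stores the $j$-th point. Let $A_\calr$ consist of the rows indexed by $\calr$. We use the resilience condition of \cite{GMR}, and we need it only for the set $\calr$ that actually occurs.

\begin{property}[\cite{GMR}]\label{prop}
There is a recovery vector $b\in\R^{\calr}$ with $b\ge0$ such that every entry of $b^TA_\calr$ lies in $[1,1+\delta]$.
\end{property}

Throughout, $0\le\delta\le1$. We say that $A$ has \emph{relative load} at most $\rho$ if each row contains at most $\rho n$ ones. We \emph{shuffle} the data: the points are matched to the columns of $A$ by a uniformly random bijection. Unless stated otherwise, $\calr$ and $b$ do not depend on the shuffle or on the coins of the nodes. They may depend on $A$ and $P$.

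Put $\beta_i=b_i/(1+\delta)$. We ignore nodes that store nothing, so $\beta_i\le1$. The next lemma is all that we use about the shuffle.

\begin{lemma}\label{lem:shuffle}
For any two distinct points $x,y\in P$,
\[
\frac1{1+\delta}\le\sum_{i\in\calr}\beta_i\one[x\in P_i]\le1
\qquad\text{and}\qquad
\E\sum_{i\in\calr}\beta_i\one[x,y\in P_i]\le\rho .
\]
\end{lemma}
\begin{proof}
The first statement is Property~\ref{prop}. Summing it over $x$ gives $\sum_i\beta_i|P_i|\le n$. The second follows because $\Pr[x,y\in P_i]=\frac{|P_i|(|P_i|-1)}{n(n-1)}\le\rho|P_i|/n$.
\end{proof}

\subsection{Straggler-resilient distributed $k$-median}\label{sec:kmed}

In Algorithm~\ref{alg}, every stored point starts with weight $1$, and a point is \emph{live} while its weight is positive. Two live points bet the smaller of their weights on a fair coin. The node always chooses the bet for which stake times distance is smallest, breaking ties by a fixed rule.

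\begin{algorithm}[h]
\caption{Straggler-resilient $k$-median by fair bets}\label{alg}
\begin{algorithmic}[1]
\STATE Shuffle $P$ and allocate it to the nodes according to $A$.
\FOR{each node $i$, with independent coins}
\STATE Set $w_i(x)=1$ for $x\in P_i$, and $w_i(x)=0$ otherwise.
\WHILE{more than $k$ points are live}
\STATE Choose distinct live points $x,y$ minimizing $\min\{w_i(x),w_i(y)\}\cdot d(x,y)$.
\STATE Choose a winner among $x,y$ by a fair coin. Move weight $\min\{w_i(x),w_i(y)\}$ from the loser to the winner.
\ENDWHILE
\STATE Send the set $Y_i$ of live points and their weights.
\ENDFOR
\STATE At the coordinator, let $Y=\bigcup_{i\in\calr}Y_i$ and $w=\sum_{i\in\calr}b_iw_i$.
\STATE Return an optimal set $\widehat C$ of $k$-median centers for $(Y,w)$.
\end{algorithmic}
\end{algorithm}

Each bet eliminates a point with probability at least $1/2$. Node $i$ therefore makes at most $2|P_i|$ bets in expectation and runs in expected polynomial time. Its message consists of at most $k$ data points with positive integer weights that sum to $|P_i|$. The coordinator does exactly what it does in \cite{GMR}.

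A single message is in general a poor summary of $P_i$. Our main lemma says that the messages together form a relaxed coreset.

\begin{lemma}\label{lem:coreset}
There is an absolute constant $c_0>0$ with the following property. Let $\eps,\eta\in(0,1/2]$ and $\xi=\eps\eta$. Suppose that Property~\ref{prop} holds and that $A$ has relative load at most
\begin{equation}\label{eq:load}
\rho\le\frac{c_0\,\xi^5}{\log(1/\xi)\,\log n}.
\end{equation}
Then, with probability at least $1-\eta$, there is a number $\Delta$ such that every set $C\subset\R^d$ of at most $k$ centers satisfies
\[
(1-\eps/4)\,\cost(P,C)\le\cost(Y,C,w)+\Delta\le(1+\delta+\eps/4)\,\cost(P,C).
\]
\end{lemma}

The proof balances two effects of the parameter $\lambda=\min_{1\le j<k}\OPT_{k-j}/j$. If $\lambda$ is small, the shuffle makes large bets rare. If $\lambda$ is large, every good solution agrees with $C^*$ up to small displacements in all but a few centers, so the union bound is over few possibilities. The two dependences on $\lambda$ cancel, and this is why $k$ does not appear in \eqref{eq:load}.

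\begin{theorem}\label{thm:main}
Suppose that Property~\ref{prop} and \eqref{eq:load} hold. In Algorithm~\ref{alg} every node sends at most $k$ weighted points, and with probability at least $1-\eta$,
\[
\cost(P,\widehat C)\le(1+\delta)(1+\eps)\,\OPT .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:coreset} and the optimality of $\widehat C$ for $(Y,w)$,
\[
(1-\eps/4)\,\cost(P,\widehat C)\le\cost(Y,\widehat C,w)+\Delta\le\cost(Y,C^*,w)+\Delta\le(1+\delta)(1+\eps/4)\,\OPT .
\]
Finally, $(1+\eps/4)/(1-\eps/4)\le1+\eps$.
\end{proof}

\subsection{General metrics and very large datasets}\label{sec:ext}

The algorithm uses only distances, so it makes sense in any metric space. In Euclidean space, the factor $\log n$ in \eqref{eq:load} can be reduced by letting each node start from a local coreset. This does not change the size of its message.

\begin{theorem}\label{thm:ext}
Suppose that Property~\ref{prop} holds. For a sufficiently small absolute constant $c_0$, the conclusion of Theorem~\ref{thm:main} also holds in each of the following settings.
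\begin{enumerate}
\item[(a)] The points and the centers lie in an arbitrary finite metric space $X$, and
\[\rho\le \frac{c_0\,\xi^3}{\log(1/\xi)\log(|X|/\xi)}.\]
\item[(b)] The points lie in $\R^d$, each node obtains its initial weights by importance sampling as described in Appendix~\ref{app:ext}, and
\[\rho\le \frac{c_0\,\xi^5}{\log(1/\xi)\log(skd\,\xi^{-1}\log n)}.\]
\end{enumerate}
\end{theorem}

\subsection{Construction of the assignment matrix}\label{sec:construction}

Suppose first that nodes straggle independently with probability $p_t$. The matrix of \cite[Theorem 6]{GMR} has independent entries of mean $\ell/s$, where $\ell=\Theta(\delta^{-2}\log n/(1-p_t))$, and it satisfies Property~\ref{prop} with high probability. Shuffling does not change its distribution, and by a Chernoff bound its relative load is $O(\ell/s)$ with high probability. Theorem~\ref{thm:main} therefore applies to this construction as it stands, once $s/\ell\ge{\rm poly}(1/\xi)\log n$.

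The fractional repetition assignment of \cite{TLDK} removes the factor $1+\delta$ and also tolerates stragglers that are chosen adaptively. Form $g=\lfloor s/\ell\rfloor$ disjoint groups of $\ell$ nodes. Split the columns into $g$ blocks whose sizes differ by at most one, and give each block to all nodes of one group. The nodes of a group use the same coins.

\begin{theorem}\label{thm:frc}
Suppose that $\rho=2/g$ satisfies \eqref{eq:load}. With probability at least $1-\eta$, the coordinator obtains a $(1+\eps)$-approximation simultaneously for all sets $\calr$ that meet every group. If at least $v$ nodes of every group are guaranteed to respond, it suffices for each node to send $\lceil k/v\rceil$ vectors of $\R^{d+1}$.
\end{theorem}
\begin{proof}
Let $b$ be the indicator of one responding node from each group. Then Property~\ref{prop} holds with $\delta=0$, and the relative load is at most $\lceil n/g\rceil/n\le2/g$. All nodes of a group compute the same message, so $(Y,w)$ does not depend on $\calr$. One application of Theorem~\ref{thm:main} thus covers every $\calr$.

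For the last claim, write the message of a group as $k$ vectors $(x,w_i(x))$. Split them into $v$ arrays $u_0,\dots,u_{v-1}$ of $\lceil k/v\rceil$ vectors each, padding with zeros. The $j$-th node of the group sends $\sum_a j^au_a$. Any $v$ of these values determine the arrays by interpolation.
\end{proof}

Taking $\ell=t+1$ handles any $t$ stragglers. No smaller replication works, because all copies of some point could be lost. For independent stragglers, take $\ell=\lceil16\ln n/(1-p_t)\rceil$. By a Chernoff bound, every group has at least $8\ln n$ responding nodes with probability at least $1-1/n$. Each node then sends only $\lceil k/(8\ln n)\rceil$ vectors.

\section{Comparison with Local $k$-median Centers}\label{sec:example}

The following example has $\rho=1/s$ and $\log n=O(\log s)$. By Theorem~\ref{thm:main}, Algorithm~\ref{alg} achieves the factor $1+o(1)$ on it with probability $1-o(1)$ as $s\to\infty$.

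\begin{proposition}
Let $k=s$ and $n=s^5$, and let the shuffled data be split evenly among $s$ nodes, with no stragglers. There is a dataset on which the $k$-median algorithm of \cite{GMR} has cost at least $(2-o(1))\OPT$ with probability $1-o(1)$.
\end{proposition}
\begin{proof}
Let $\alpha=s^{-1/3}$ and $N=\lceil(1+\alpha)s^2\rceil$. Place $N$ \emph{isolated} points at distinct standard basis vectors, and let $V$ be their span. On each of $k-1$ further axes, place $s^2$ points at one \emph{popular} location of norm $(1-\alpha)/s$. Put the remaining points at the origin. Centers at the origin and at the popular locations show that $\OPT\le N$.

The \emph{value} of a location at a node is its norm times its multiplicity there. By Chernoff bounds for sampling without replacement, with probability $1-o(1)$ every node holds at least $k$ isolated points, and every popular location has value less than $1$ at every node.

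Most points of a node are at the origin, so an optimal local solution has a center there. Let $\Pi$ be the orthogonal projection onto the span of its other $k-1$ centers. A location of value $v_e$ on the axis of the unit vector $e$ costs at least $v_e(1-\|\Pi e\|^2)$. These centers therefore save at most $\sum_ev_e\|\Pi e\|^2\le k-1$. Equality forces them to lie in the span of the node's isolated points. Choosing $k-1$ isolated points attains equality, so every optimal local solution lies in that span.

The summary thus lies in $V$ and has more than $k$ distinct points. Every center of an optimal solution for it serves some point, and so lies in $V$, since otherwise projecting it onto $V$ would lower the cost. On $P$, these centers pay at least $(k-1)(1-\alpha)s$ for the popular locations. By the projection bound above, they pay at least $N-k$ for the isolated points. The total is $(2-o(1))N$.
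\end{proof}

\section{Conclusion and Future Directions}

With a random assignment of small relative load, $k$ weighted points per node give a nearly optimal $k$-median solution despite stragglers. Our guarantee is probabilistic and needs the load condition. The factor $3(1+\delta)$ of \cite{GMR} needs neither randomness nor small load, and we do not improve it when there are only a few nodes. We have not determined the best dependence on $\eps$ and $\eta$ in \eqref{eq:load}. It would also be interesting to treat $k$-means and subspace clustering, where the cost of a point is not a Lipschitz function of its position.

\appendix
\section{Missing proofs from Section~\ref{sec:kmed}}

If $\OPT=0$, the data has at most $k$ locations. Every bet is then between two points at the same location, so the weight of each location is preserved and Lemma~\ref{lem:coreset} holds with $\Delta=0$. We assume from now on that $\OPT>0$.

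Partition $P$ into the optimal clusters $O_f$, $f\in C^*$. There are exactly $k$ of them, and each is nonempty, since an unused center could be moved to lower the cost. Write $n_f=|O_f|$ and $e_x=d(x,C^*)$. For $k\ge2$, let
\[
\lambda=\min_{1\le j<k}\frac{\OPT_{k-j}}{j}>0 .
\]
None of these objects depends on the shuffle.

List the bets of the nodes in $\calr$, one node after another. The list is almost surely finite. Bet $\tau$ has endpoints $x_\tau,y_\tau$, a \emph{stake} $m_\tau$ equal to the weight moved, and a \emph{price} $\sigma_\tau=m_\tau d(x_\tau,y_\tau)$. We write $\beta_\tau$ for the coefficient $\beta_i$ of its node. Let $W_0$ and $W$ be the initial and final values of $\sum_{i\in\calr}\beta_iw_i$. They have the same total weight, and $W_0\le1$. For $h:P\to\R$, define
\begin{equation}\label{eq:M}
M(h)=\sum_{x\in P}\big(W(x)-W_0(x)\big)h(x)=\sum_\tau\pm\,\beta_\tau m_\tau\big(h(x_\tau)-h(y_\tau)\big),
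\end{equation}
where each sign is uniform given the past. Our goal is to bound $M(g_C)$ for all $C$, where
\[
g_C(x)=d(x,C)-d(x,C^*).
\]
Sections~\ref{app:bets} and~\ref{app:finite} are valid in any metric space.

\subsection{The size of the bets}\label{app:bets}

\begin{lemma}\label{lem:moments}
Fix the shuffle, a node $i$ and distinct $x,y\in P_i$. At any stopping time of the node's run, $\E\, w_i(x)=1$ and $\E[w_i(x)w_i(y)]\le1$. Moreover, the squared stakes of the node's bets between $x$ and $y$ have expected sum at most $1$.
\end{lemma}
\begin{proof}
The weight $w_i(x)$ is a bounded martingale. A bet between $x$ and $y$ with stake $m$ changes $w_i(x)w_i(y)$ by $-m^2$ in conditional expectation. Any other bet changes at most one of the two factors, and so preserves the product in conditional expectation. The product starts at $1$ and is nonnegative, so all three claims follow by optional stopping.
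\end{proof}

Define
\[
\Psi=\sum_{f\in C^*}\ \sum_{\tau:\ x_\tau,y_\tau\in O_f}\beta_\tau m_\tau^2\,\frac{e_{x_\tau}+e_{y_\tau}}{n_f}.
\]
Lemmas~\ref{lem:moments} and~\ref{lem:shuffle} give
\begin{equation}\label{eq:Psi}
\E\Psi\le\rho\sum_f\sum_{\{x,y\}\subseteq O_f}\frac{e_x+e_y}{n_f}\le\rho\,\OPT .
\end{equation}

\begin{lemma}\label{lem:prices}
Let $u>0$. Each node makes at most $4\,\OPT/u$ bets of price at least $u$ in expectation. If $k\ge2$, then also
\[
\E\sum_\tau\beta_\tau\one[\sigma_\tau\ge u]\le\frac{4\,\OPT}{u}\min\Big\{1,\frac{2\rho\lambda}{u}\Big\}.
\]
\end{lemma}
\begin{proof}
We begin with a packing bound. Let $(S,w')$ be a weighted set in which every pair satisfies $\min\{w'(x),w'(y)\}\,d(x,y)\ge u$. Then for every set $C$ of centers,
\begin{equation}\label{eq:pack}
\cost(S,C,w')\ge(|S|-|C|)\,u/2 .
\end{equation}
Indeed, let $x_0$ be the point nearest to $c$ among those that a center $c$ serves. Every other point $x$ served by $c$ has $w'(x)d(x,c)\ge w'(x)d(x,x_0)/2\ge u/2$.

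Fix the shuffle and a node $i$. Let $\mathcal E$ be the event that the node makes a bet of price at least $u$. Stop its run just before the first such bet, or at the end if there is none, and let $w'$ be the weights at that time. On $\mathcal E$ the live set $S$ has at least $k+1$ points. It satisfies the hypothesis of \eqref{eq:pack}, because the node chooses the cheapest bet. The expected number of remaining bets is at most $2(|S|-k)$. Applying \eqref{eq:pack} to $C^*$, we get
\begin{equation}\label{eq:count}
\E\big[\text{number of bets of node $i$ with price at least $u$}\big]\le\frac4u\sum_{x\in P_i}e_x\,\E[w'(x)\one_{\mathcal E}].
\end{equation}
Since $\E[w'(x)\one_{\mathcal E}]\le1$, the first claim follows. Together with Lemma~\ref{lem:shuffle}, this also gives the first term of the minimum.

For the second term, choose $j\ge1$ and a set $C^\circ$ of at most $k-j$ centers with $\cost(P,C^\circ)=j\lambda$. On $\mathcal E$, the set $S\setminus\{x\}$ has at least $k$ points for every $x$. By \eqref{eq:pack},
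\[
\one_{\mathcal E}\le\frac2{ju}\sum_{y\in P_i\setminus\{x\}}w'(y)\,d(y,C^\circ).
\]
Multiply by $w'(x)$ and use Lemma~\ref{lem:moments} to obtain
\[
\E[w'(x)\one_{\mathcal E}]\le\frac2{ju}\sum_{y\in P_i\setminus\{x\}}d(y,C^\circ).
\]
Substitute this into \eqref{eq:count}, multiply by $\beta_i$, sum over $i\in\calr$ and average over the shuffle. By Lemma~\ref{lem:shuffle}, the result is at most $\frac4u\,\OPT\cdot\frac{2}{ju}\,\rho j\lambda$.
\end{proof}

\begin{lemma}\label{lem:conc}
Fix the initial weights, a function $h$ and numbers $z,v>0$. Let $a_\tau=\beta_\tau m_\tau|h(x_\tau)-h(y_\tau)|$. With probability at least $1-2e^{-v}$,
\[
|M(h)|\le vz+\sum_\tau\min\{a_\tau,a_\tau^2/z\}.
\]
\end{lemma}
\begin{proof}
Each $a_\tau$ is determined before the coin of bet $\tau$ is tossed. By \eqref{eq:M}, for either choice of sign, $\exp\big(\pm M(h)/z-\sum_\tau\ln\cosh(a_\tau/z)\big)$ is the final value of a nonnegative martingale that starts at $1$. Its mean is therefore at most $1$. Apply Markov's inequality and the bound $\ln\cosh a\le\min\{a,a^2\}$ for $a\ge0$.
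\end{proof}

\subsection{Centers from a finite set}\label{app:finite}

\begin{lemma}\label{lem:finite}
Let $0<\gamma\le1/10$, $L\ge1$ and $\rho\le\gamma^3/(L\ln(1/\gamma))$. There is a random variable $\Gamma\ge0$ with $\E\Gamma=O(\gamma)\OPT$ such that the following holds. Let $X$ be a set of locations, chosen before the bets, with $k(|X|+1)\le\gamma e^L$. With probability at least $1-5\gamma$, every set $C\subseteq X$ of at most $k$ centers satisfies
\[
|M(g_C)|\le26\gamma\,\cost(P,C)+10\gamma\,\cost(P,C,W_0+W)+\Gamma .
\]
\end{lemma}
\begin{proof}
We assume $k\ge2$ and treat $k=1$ at the end.

\medskip\noindent\textbf{The variable $\Gamma$.}
Let
\[
\mu=\frac{\gamma^2\lambda}{L},\qquad \Phi=\sum_\tau\beta_\tau\min\{\sigma_\tau,\sigma_\tau^2/\mu\},\qquad\Gamma=6\Phi+\frac{4L}{\gamma}\Psi .
\]
Put $\zeta=2\rho\lambda/\mu$. Then $\zeta=2\rho L/\gamma^2\le2\gamma/\ln(1/\gamma)<1$. We integrate the bound of Lemma~\ref{lem:prices} against the derivative of $\min\{u,u^2/\mu\}$:
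\[
\E\Phi\le4\,\OPT\left(\int_0^{\zeta\mu}\frac2\mu\,du+\int_{\zeta\mu}^{\mu}\frac{2\zeta}{u}\,du+\int_\mu^\infty\frac{\zeta\mu}{u^2}\,du\right)
=4\zeta\big(3+2\ln(1/\zeta)\big)\OPT=O(\gamma)\OPT .
\]
With \eqref{eq:Psi}, this gives $\E\Gamma=O(\gamma)\OPT$.

\medskip\noindent\textbf{Decomposing a solution.}
For $f\in C^*$, let $R_f=d(f,C^*\setminus\{f\})$, and let $B_f$ be the open ball of radius $R_f/2$ around $f$. These balls are disjoint, and every data point in $B_f$ belongs to $O_f$. Let $I_f=\{x\in P:d(x,f)\le R_f/5\}$, and define
\[
h_{f,c}(x)=\one[x\in I_f]\,\big(d(x,c)-d(x,f)\big).
\]
Call $f$ \emph{heavy} if $n_fR_f\ge\lambda/2$. Given $C$, call $f$ \emph{matched} if it is heavy, $B_f$ contains exactly one center $c_f$ of $C$, and $d(f,c_f)\le\gamma R_f$. Obtain $C'$ from $C$ by replacing $c_f$ with $f$ for every matched $f$. We claim that
\begin{equation}\label{eq:decomp}
g_C=g_{C'}+\sum_{f\text{ matched}}h_{f,c_f}+h_0,\qquad\text{where }|h_0(x)|\le10\gamma\,d(x,C).
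\end{equation}
Suppose that $x\in I_f$ for a matched $f$. Then $f$ and $c_f$ are within $0.3R_f$ of $x$, while all other centers of $C$ and $C'$ are at distance at least $0.3R_f$. So $h_0(x)=0$. For any other $x$, we have $|d(x,c_f)-d(x,f)|\le5\gamma\,d(x,f)$ for all matched $f$. Hence $|d(x,C)-d(x,C')|\le5\gamma\,d(x,C')\le10\gamma\,d(x,C)$. This proves \eqref{eq:decomp}, and it follows that
\begin{equation}\label{eq:h0}
|M(h_0)|\le10\gamma\,\cost(P,C,W_0+W).
\end{equation}
We also note that, by the triangle inequality,
\begin{equation}\label{eq:move}
\sum_{f\in C^*}n_f\,d(f,C)\le\OPT+\cost(P,C)\le2\,\cost(P,C).
\end{equation}

\medskip\noindent\textbf{Unmatched centers.}
Let $q$ be the number of unmatched centers of $C^*$. Let $H$ be the set of $f$ that are not heavy or have $d(f,C)>\gamma R_f$. Each of the $k-|H|$ balls $B_f$ with $f\notin H$ contains a center of $C$, so at most $|H|$ of them contain two or more. Thus $q\le2|H|$.

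A minimum spanning tree of $C^*$ joins every center to one of its nearest neighbors. Properly two-color the tree, and let $H'$ be the larger color class within $H$, so that $q\le4|H'|$. Every $f\in H'$ has a center of $C^*\setminus H'$ at distance $R_f$. Consider deleting $H'$ from $C^*$. The definition of $\lambda$ and \eqref{eq:move} give
\[
\lambda|H'|\le\OPT+\sum_{f\in H'}n_fR_f\le\OPT+\frac{\lambda|H'|}2+\frac{2}{\gamma}\,\cost(P,C).
\]
Therefore $q\lambda\le24\,\cost(P,C)/\gamma$.

If $q=0$, then $C'=C^*$ and $g_{C'}=0$. Otherwise $C'$ arises from $C^*$ by deleting $q$ centers and adding at most $q$ elements of $X$. There are at most $(k(|X|+1))^q\le\gamma^qe^{qL}$ such sets. Apply Lemma~\ref{lem:conc} to each of them with $z=\mu$ and $v=qL$. The total failure probability is at most $\sum_{q\ge1}2\gamma^q\le3\gamma$. Since $g_{C'}$ is $2$-Lipschitz, $a_\tau\le2\beta_\tau\sigma_\tau$. Outside the failure event, every $C$ satisfies
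\begin{equation}\label{eq:hybrid}
|M(g_{C'})|\le qL\mu+4\Phi\le24\gamma\,\cost(P,C)+4\Phi .
\end{equation}

\medskip\noindent\textbf{Matched centers.}
Consider a heavy $f$ and a location $c\in X$ with $0<r:=d(f,c)\le\gamma R_f$. (If $r=0$, then $h_{f,c}=0$.) Apply Lemma~\ref{lem:conc} to $h=h_{f,c}$ with $z=\gamma n_fr/L$ and $v=L$. The total failure probability over all such pairs is at most $2\gamma$. Note that $|h|\le r$. A bet contributes only if one endpoint, say $x$, lies in $I_f$. Let $y$ be the other endpoint.

Suppose that $y\in O_f$. If $y\in I_f$, then $|h(x)-h(y)|\le2d(x,y)\le2(e_x+e_y)$. If $y\notin I_f$, then $|h(x)-h(y)|\le\gamma R_f\le e_y$. In both cases $|h(x)-h(y)|^2\le4r(e_x+e_y)$, and so
\[
\frac{a_\tau^2}{z}\le\frac{4L}{\gamma}\,\beta_\tau m_\tau^2\,\frac{e_x+e_y}{n_f}.
\]

Suppose instead that $y\notin O_f$. Then $d(x,y)\ge R_f/4$, so $m_\tau R_f\le4\sigma_\tau$. This gives $a_\tau\le\beta_\tau m_\tau r\le\beta_\tau\sigma_\tau$. Since $f$ is heavy, it also gives
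\[
\frac{a_\tau^2}{z}\le\frac{\beta_\tau m_\tau^2R_fL}{n_f}\le\frac{16\beta_\tau\sigma_\tau^2L}{n_fR_f}\le\frac{32\beta_\tau\sigma_\tau^2L}{\lambda}\le\frac{\beta_\tau\sigma_\tau^2}{\mu}.
\]
A bet of this second kind contributes to at most two centers $f$. For a matched $f$ we have $d(f,c_f)=d(f,C)$. Summing over the matched centers and using \eqref{eq:move}, we obtain
\begin{equation}\label{eq:matched}
\sum_{f\text{ matched}}|M(h_{f,c_f})|\le2\gamma\,\cost(P,C)+2\Phi+\frac{4L}\gamma\Psi .
\end{equation}
The lemma follows from \eqref{eq:decomp}, \eqref{eq:h0}, \eqref{eq:hybrid} and \eqref{eq:matched}.

Finally, let $k=1$ and $C^*=\{f\}$. Put $I_f=P$ and $\Phi=0$, so that $g_{\{c\}}=h_{f,c}$. Every bet has both endpoints in $I_f$, and the estimate for such bets did not use any restriction on $r$ or $f$. Thus \eqref{eq:matched} bounds $|M(g_{\{c\}})|$ for every $c\in X$.
\end{proof}

\subsection{Arbitrary Euclidean centers}

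The next lemma follows from the standard covering argument for linear functions (see \cite{Zhang}). We include the proof.

\begin{lemma}\label{lem:net}
Let $Q\subset\R^d$ have $N$ points, and let $0<r_0<D$ and $0<\gamma\le1/10$. There is a set $X\subset\R^d$ with
\[
\log|X|=O\big(\gamma^{-2}\log(2N)+\log(2+\log(D/r_0))\big)
\]
such that for every $c$ with $d(c,Q)\le D$, some $\tilde c\in X$ satisfies $|d(x,\tilde c)-d(x,c)|\le\gamma\,d(x,c)+r_0$ for all $x\in Q$.
\end{lemma}
\begin{proof}
Include $Q$ in $X$. This handles the centers with $d(c,Q)\le r_0$. For any other $c$, let $x_0$ be a nearest point of $Q$, and write $c=x_0+ru$ with $r>0$ and $\|u\|=1$. For $x\in Q$, write $x=x_0+l_xv_x$ with $l_x\ge0$ and $\|v_x\|=1$. Let $\kappa=\gamma/15$.

Start with $u'=0$. While some $x$ has $|\langle u-u',v_x\rangle|>\kappa$, add $\pm\kappa v_x$ to $u'$, with the sign of that inner product. Each step reduces $\|u-u'\|^2$ by at least $\kappa^2$. For a given $x_0$, there are therefore at most $(2N+1)^{1/\kappa^2}$ possible final vectors $u'$. Call $(x_0,\lfloor\log_{1+\kappa}(r/r_0)\rfloor,u')$ the type of $c$, and put one center of each type in $X$. The size bound follows.

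Suppose that $\tilde c=x_0+\tilde r\tilde u$ has the same type as $c$. Then $|\tilde r-r|\le\kappa r$ and $|\langle\tilde u-u,v_x\rangle|\le2\kappa$. We have $d(x,c)^2=l_x^2+r^2-2l_xr\langle u,v_x\rangle$, with $r\le d(x,c)$ and $l_x\le2d(x,c)$. Hence
\[
|d(x,\tilde c)^2-d(x,c)^2|\le3\kappa r^2+6\kappa l_xr\le\gamma\,d(x,c)^2 ,
\]
which implies the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coreset}]
Let $\gamma=c_1\eps\eta$ for a small absolute constant $c_1$. Apply Lemma~\ref{lem:net} with $Q=P$, $r_0=\gamma\OPT/n$ and $D=16n^2\OPT/\gamma^3$. Since $k<n$, the resulting set $X$ meets the size condition of Lemma~\ref{lem:finite} for some $L=O(\gamma^{-2}\log n)$. If $c_0$ is small enough, \eqref{eq:load} implies the load condition of that lemma. With probability at least $1-7\gamma-\eta/2\ge1-\eta$, all of the following hold:
\begin{enumerate}
\item[(i)] the conclusion of Lemma~\ref{lem:finite};
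\item[(ii)] every price is at most $4n\OPT/\gamma$, and $\sum_\tau\beta_\tau\le2n/\gamma$;
\item[(iii)] $\Gamma\le O(\gamma/\eta)\OPT$ and $\cost(P,C^*,W)\le4\,\OPT/\eta$.
\end{enumerate}
For (ii) we use the first claim of Lemma~\ref{lem:prices} with a union bound over the $s\le n$ nodes, and Markov's inequality with $\E\sum_\tau\beta_\tau\le2\sum_i\beta_i|P_i|\le2n$. For (iii) we use Markov's inequality twice, noting that $\E\,\cost(P,C^*,W)\le\OPT$.

We claim that every set $C$ of at most $k$ centers now satisfies
\begin{equation}\label{eq:all}
|M(g_C)|\le O(\gamma)\big(\cost(P,C)+\cost(P,C,W)\big)+\Gamma .
\end{equation}
If $\cost(P,C)\ge D$, then (ii) gives $|M(g_C)|\le2\sum_\tau\beta_\tau\sigma_\tau\le\gamma D$, which suffices. Otherwise, discard the centers at distance more than $D$ from $P$, since they serve no point. Replace the others by their representatives in $X$. This changes each $d(x,C)$ by at most $\gamma\,d(x,C)+r_0$. Each of the weightings $1$, $W_0$ and $W$ has total weight at most $n$, and $nr_0\le\gamma\,\cost(P,C)$. So \eqref{eq:all} follows from (i) and $W_0\le1$.

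By the definition of $M$,
\begin{equation}\label{eq:identity}
\cost(P,C,W)-\cost(P,C^*,W)+\cost(P,C^*,W_0)=\cost(P,C,W_0)+M(g_C).
\end{equation}
With (iii), this gives $\cost(P,C,W)\le(1+4/\eta)\cost(P,C)+|M(g_C)|$. Substituting into \eqref{eq:all} and rearranging, we find that for small $c_1$,
\[
|M(g_C)|\le O(\gamma/\eta)\,\cost(P,C)\le\frac\eps8\,\cost(P,C).
\]
Put $\Delta=(1+\delta)\big(\cost(P,C^*,W_0)-\cost(P,C^*,W)\big)$, and multiply \eqref{eq:identity} by $1+\delta\le2$. The left side becomes $\cost(Y,C,w)+\Delta$. By Lemma~\ref{lem:shuffle}, the term $(1+\delta)\cost(P,C,W_0)$ lies between $\cost(P,C)$ and $(1+\delta)\cost(P,C)$. The lemma follows.
\end{proof}

\section{Missing proofs from Section~\ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Let $\gamma=c_1\eps\eta$ as before.

(a) We may assume $\OPT>0$, so $k<|X|$. Lemma~\ref{lem:finite} applies to the whole space with $L=O(\log(|X|/\gamma))$ and gives \eqref{eq:all} directly. The rest of the proofs of Lemma~\ref{lem:coreset} and Theorem~\ref{thm:main} is unchanged.

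(b) We use the sensitivity sampling theorem \cite{FL,BFL} in the following form. For every finite $S\subset\R^d$ there is a positive probability distribution $\pi$ on $S$ such that $N={\rm poly}(k,d,1/\gamma)\log(1/\theta)$ independent draws from $\pi$, with a draw of $x$ weighted by $1/(N\pi(x))$, form a $\gamma$-coreset for $k$-median with probability at least $1-\theta$.

Each node draws such a sample of $P_i$, with $\theta=\gamma/s$. It uses the total weight of the draws of $x$ as the initial value of $w_i(x)$. These initial weights satisfy $\E\,w_i(x)=1$ and $\E[w_i(x)w_i(y)]=1-1/N\le1$ for distinct $x,y\in P_i$. Therefore Lemma~\ref{lem:moments} still holds, with the sampling included in the expectation, and so do \eqref{eq:Psi} and Lemmas~\ref{lem:prices}--\ref{lem:finite}. Lemma~\ref{lem:conc} is applied conditionally on the initial weights, so the set $X$ may depend on them.

With probability at least $1-\gamma$, all the samples are coresets. In that case every $C$ satisfies
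\begin{equation}\label{eq:pre}
(1-\gamma)\cost(P,C)\le(1+\delta)\cost(P,C,W_0)\le(1+\gamma)(1+\delta)\cost(P,C).
\end{equation}
If $\OPT=0$, the bets preserve the weight of each location, and \eqref{eq:pre} completes the proof. Assume $\OPT>0$. Letting a single center tend to infinity in \eqref{eq:pre} shows that $W_0$ and $W$ have total weight at most $2n$. Both are supported on the set $Q$ of at most $sN$ sampled points.

We now repeat the proof of Lemma~\ref{lem:coreset}, applying Lemma~\ref{lem:net} to $Q$ and discarding the centers at distance more than $D$ from $Q$. This allows
\[
L=O\big(\gamma^{-2}\log(skd/\gamma)+\log\log(4n)\big),
\]
so the load bound in (b) suffices for Lemma~\ref{lem:finite}. Inequality \eqref{eq:pre} takes the place of $W_0\le1$. It also shows that the rounded set $\widetilde C$ satisfies $\cost(P,\widetilde C)=O(\cost(P,\widetilde C,W_0))=O(\cost(P,C))$. We obtain \eqref{eq:all}, and then $|M(g_C)|\le(\eps/8)\cost(P,C)$, as before. By \eqref{eq:identity} and \eqref{eq:pre}, the approximation factor is at most
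\[
(1+\delta)\,\frac{1+\gamma+\eps/4}{1-\gamma-\eps/4}\le(1+\delta)(1+\eps).\qedhere
\]
\end{proof}

\end{document}
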